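# Time-independent Generalization Bounds for SGLD with a Fixed Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth Lipschitz losses with weight decay, stochastic gradient Langevin dynamics (SGLD) has expected generalization error $O(1/n)$ at all times, where the expectation includes the injected noise. We ask whether this rate survives when the random seed is fixed. The answer depends on the ratio $\beta L^2/\lambda$, where $\beta$ is the inverse temperature, $L$ the Lipschitz constant and $\lambda$ the weight decay. Below a universal constant, the fixed-seed error is at most $7L^2/(\lambda n)$ at all times and in all dimensions, and smoothness enters only through the step size. Above another universal constant, the worst-case rate is $n^{-1/2}$ up to logarithms, even for step sizes at which the seed-averaged rate is $1/n$. In this regime the fast rate comes from cancellation between seeds. The upper bound uses a dimension-free discrete Zvonkin transform, and the lower bound uses an explicit loss in three dimensions.

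## 1 Introduction

Generalization bounds for randomized algorithms usually average over both the data and the internal randomness. An implementation draws that randomness once. After the seed is set, the algorithm is a deterministic learning rule with an expected generalization error of its own.

The distinction is harmless in the stability analysis of Hardt et al. [11], which compares two runs with the same seed. That analysis gives time-independent bounds under strong convexity. For non-convex losses, the theory of SGLD [20] compares the *laws* of two runs instead [17, 19]. Farghly and Rebeschini [8] obtained time-independent bounds in this way. For smooth Lipschitz losses with weight decay and a fixed batch size, they prove the rate $O(n^{-1}+\eta^{1/2})$, where $\eta$ is the step size. Zhu et al. [21] later obtained time-independent $O(n^{-1})$ Wasserstein stability at a fixed step size. Information-theoretic methods give time-independent bounds of order $n^{-1/2}$ [10, 12].

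The proof in [8] alternates between two couplings. When the mini-batch contains the replaced example, the two runs receive the same noise. Otherwise, one run receives a reflection of the other's noise [7], and this supplies all of the contraction. The reflection depends on both data sets, so it is unavailable once the seed is fixed. This leads to our question:

> Is the reflection only a proof device, or does the time-independent $1/n$ rate depend on averaging over the seed?

The closest positive results concern synchronous couplings at high temperature. Flandoli et al. [9] show that large noise gives a negative Lyapunov exponent when the drift contracts outside a compact set. Under a condition of the same kind, Monmarché [15] proves quantitative contraction and stability estimates, and Bao and Hao [2] treat Euler schemes. See [16] for further work on contraction without global dissipativity. A Lipschitz loss with weight decay need not contract outside any compact set, since it can have large negative curvature arbitrarily far from the origin.

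In the other direction, common noise can separate trajectories. This happens for isotropic potential Brownian flows in dimension greater than four [3, 14], and for reflected Brownian motions outside a small ball in a three-dimensional torus [5]. Separation alone says little about generalization, because stability is only a sufficient condition. We are not aware of earlier work determining the fixed-seed generalization rate of non-convex SGLD.

### 1.1 Our contributions

We answer the question in the Lipschitz setting of [8], locating the transition up to universal constants.

First, when $\beta L^2/\lambda$ is small, the reflection can be dispensed with. Two runs with the same seed on neighbouring data sets stay within expected distance $7L/(\lambda n)$ at all times. The bound holds for every dimension and batch size, has no discretization term, and is sharp up to a constant. In continuous time it places no restriction on the smoothness constant $M$.

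Second, when $\beta L^2/\lambda$ and $M/\lambda$ are large, the fast rate fails. We give one loss and one data distribution for which the fixed-seed error reaches $n^{-1/2}$ up to logarithms. This matches a general upper bound. It holds uniformly as $\eta\to0$, so it covers the step size $\eta\propto n^{-2}$ for which [8] proves the averaged rate $1/n$. We also show that same-seed stability does not improve with $n$ at all in this regime.

| Paper | Regime | Injected noise | Time-independent rate |
|---|---|---|---|
| Argument of Hardt et al. [11] | $\lambda>M$ | fixed | $O(1/n)$ |
| Farghly and Rebeschini [8] | any $\beta$ | averaged | $O(1/n+\eta^{1/2})$ |
| Zhu et al. [21] | any $\beta$ | averaged | $O(1/n)$ |
| **Theorem 3.1** | $\beta L^2\le c\lambda$ | fixed | $\Theta(1/n)$ |
| **Theorem 4.1** | $\beta L^2\ge C\lambda$, $M\ge C\lambda$ | fixed | $\widetilde\Theta(n^{-1/2})$ |

*Table 1: Rates in $n$ for the expected generalization error. The last two rows are worst-case rates, under the conditions on step size, batch size and dimension in the theorems.*

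## 2 Background and notation

### 2.1 Stochastic gradient Langevin dynamics

Let $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a loss and $P$ a data distribution under which $f(0,\cdot)$ is integrable. For $S=(z_1,\dots,z_n)$, write $F_P(x)$, $F_S(x)$ and $F_S(x,B)$ for the averages of $f(x,\cdot)$ over $P$, over $S$, and over the examples indexed by $B$. We use the following assumptions throughout.

**Assumption 2.1.** Each $f(\cdot,z)$ is differentiable, with $\|\nabla f(\cdot,z)\|\le L$.

**Assumption 2.2.** Each $\nabla f(\cdot,z)$ is $M$-Lipschitz.

SGLD with weight decay $\lambda>0$ is the recursion
$$x_{t+1}=ax_t-\eta\nabla F_S(x_t,B_{t+1})+\sigma\xi_{t+1},\qquad a=1-\eta\lambda,\quad \sigma^2=2\eta/\beta. \tag{1}$$
Here the $B_t$ are uniform $k$-element subsets of $\{1,\dots,n\}$ and the $\xi_t$ are standard Gaussian vectors. These variables, $x_0$ and $S$ are all independent. We always assume $\eta\lambda\le1/2$. The *seed* is $\omega=(x_0,(B_t),(\xi_t))$.

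The continuous-time algorithm of [8] is
$$dX_t=-\big(\lambda X_t+\nabla F_S(X_t,B_{\lceil t/\eta\rceil})\big)\,dt+\sqrt{2/\beta}\,dW_t .$$
Its seed contains the Brownian path in place of $(\xi_t)$.

### 2.2 Stability and generalization with a fixed seed

Put $\operatorname{gen}(x)=F_P(x)-F_S(x)$, and define
$$\Gamma_t=\mathbb E_\omega\big|\mathbb E_{S\sim P^n}\operatorname{gen}(x_t)\big|,\qquad 
\Delta_t=\sup_{S\cong\widehat S}\mathbb E_\omega\|x_t-\widehat x_t\|.$$
The supremum is over data sets differing in one example, and $\widehat x_t$ is the run on $\widehat S$ with the same seed. Thus $\Gamma_t$ is the mean size of the expected generalization error of the rule selected by the seed. The quantity bounded in [8] is $|\mathbb E_\omega\mathbb E_S\operatorname{gen}(x_t)|$, which is at most $\Gamma_t$.

**Proposition 2.1.** *For all $t$,*
$$\Delta_t\le \frac{2L}{\lambda},\qquad \Gamma_t\le L\Delta_t,\qquad \Gamma_t\le e^{2\beta L^2/\lambda}\,L\sqrt{\frac{2}{\beta\lambda n}}.$$

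These baseline bounds follow from standard arguments, given in Appendix A.

### 2.3 Gaussian estimates

For matrices, $\|\cdot\|$ is the operator norm. We write $\|\cdot\|_{\rm HS}$ for the Euclidean norm of all the entries of a tensor. Let $\mathsf P_\tau g(w)=\mathbb Eg(w+\sqrt\tau\,\xi)$. For a bounded function $g$ with values in a Euclidean space, Parseval's identity in the Hermite basis reads
$$\mathbb E\|g(w+\sqrt\tau\,\xi)\|_{\rm HS}^2=\sum_{q\ge0}\frac{\tau^q}{q!}\|\nabla^q\mathsf P_\tau g(w)\|_{\rm HS}^2. \tag{2}$$

We also use a change of measure for finite Gaussian sequences. Suppose $\xi'_t=\xi_t+m_t$, where $m_t$ is predictable and $\sum_t\|m_t\|^2\le\Theta$. Then, for every measurable $G$,
$$\mathbb E|G(\xi')|\le e^{\Theta/2}\big(\mathbb EG(\xi)^2\big)^{1/2}. \tag{3}$$
Indeed, $\xi'$ is standard Gaussian under the density $Z=\exp(-\sum\langle m_t,\xi_t\rangle-\frac12\sum\|m_t\|^2)$. Since $\mathbb EZ^{-1}\le e^\Theta$, the Cauchy–Schwarz inequality gives (3).

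## 3 The high-temperature setting

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $c_0=10^{-6}$. If $\beta L^2\le c_0\lambda$ and $\eta M^2\le c_0\lambda$, then for all $d$, $t$ and $1\le k\le n$,*
$$\Delta_t\le\frac{7L}{n}\min\Big\{\eta t,\frac1\lambda\Big\},\qquad 
\Gamma_t\le\frac{7L^2}{n}\min\Big\{\eta t,\frac1\lambda\Big\}.$$
*The same bounds hold for $X_{\eta t}$ under the sole condition $\beta L^2\le c_0\lambda$.*

**Remark 3.2.** Both bounds are sharp up to a constant. For $f(x,z)=Lz\langle e_1,x\rangle$ with $z$ uniform on $\{-1,1\}$, direct calculation gives $\Gamma_t=L^2(1-a^t)/(\lambda n)$.

The theorem permits curvature that is very negative even on average. For $d\ge2$ and $f(x)=(L^2/M)\cos(M\langle e_1,x\rangle/L)$, the smallest eigenvalue of the regularized Hessian has spatial average $\lambda-M/\pi$. The proof must therefore use cancellation between Hessians at different times.

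### 3.1 Methodology

We replace the current iterate by the conditional expectation of a later iterate. This is a discrete form of Zvonkin's transform [22]. Its derivative turns the tangent vector into a martingale, whose variance is governed by the second derivative of the transform.

The idea of controlling that second derivative in Hilbert–Schmidt norm, on average under a Gaussian law, comes from the infinite-dimensional work of Da Prato et al. [6]. Here we need a discrete-time estimate that is uniform over starting points and over time-dependent drifts.

**Lemma 3.3.** *Let $0<s_1\le\dots\le s_N$ and consider*
$$y_t=w_{t-1}+s_t\xi_t,\qquad w_t=y_t+b_t(y_t),\qquad 1\le t\le N.$$
*Suppose the $b_t$ are smooth with bounded derivatives, $\|b_t\|\le\ell s_t^2$ and $\|\nabla b_t\|\le m$. Put $\theta^2=\ell^2\sum_ts_t^2$. If $\theta^2\le10^{-4}$ and $Nm^2\le10^{-4}$, then for all $w_0,v\in\mathbb R^d$,*
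$$\mathbb E\Big\|\frac{\partial w_N}{\partial w_0}v\Big\|\le\frac32\|v\|.$$

The proof is in Appendix B. Over a time window of length $1/\lambda$, the loss therefore expands a vector by at most $3/2$ on average, while weight decay contracts it by $e^{-1}$.

**Proof of Theorem 3.1.** Mollifying the loss preserves both assumptions, and the iterates converge as the mollification is removed. We may therefore assume that the gradients are smooth with bounded derivatives.

Condition on $x_0$ and on all the batches. For $\vartheta\in[0,1]$, run (1) with $F=(1-\vartheta)F_S+\vartheta F_{\widehat S}$. Put
$$u_t=ax_t-\eta\nabla F(x_t,B_{t+1}),\qquad\text{so that}\qquad x_{t+1}=u_t+\sigma\xi_{t+1}.$$

Fix $j$ and let $N=\lceil1/(\eta\lambda)\rceil$. The chain $w_i=a^{-i}u_{j+i}$ has the form in Lemma 3.3, with
$$s_i=a^{1-i}\sigma,\qquad b_i(y)=-a^{-i}\eta\nabla F(a^{i-1}y,B_{j+i+1}),\qquad \ell=\beta L,\qquad m=2\eta M.$$
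Since $N\le2/(\eta\lambda)$ and $a^{1-N}\le4$, we have $\theta^2\le64\beta L^2/\lambda$ and $Nm^2\le8\eta M^2/\lambda$. The lemma thus applies to every window of at most $N$ steps.

By the Markov property, for any $v$ determined by $\xi_1,\dots,\xi_j$,
$$\mathbb E\Big\|\frac{\partial u_{j+i}}{\partial u_j}v\Big\|\le r_i\,\mathbb E\|v\|,\qquad r_i=(3/2)^{\lfloor i/N\rfloor+1}a^i.$$
As $a^N\le e^{-1}$, we have $r_i\le3/2$ and
$$\sum_{i\ge0}r_i\le\frac{3/2}{1-3/(2e)}\cdot\frac1{\eta\lambda}\le\frac{7}{2\eta\lambda}.$$

Suppose the data sets differ at index $n$. The chain rule gives
$$\partial_\vartheta x_t=\sum_{j=0}^{t-1}\frac{\partial u_{t-1}}{\partial u_j}\,\eta(\nabla F_S-\nabla F_{\widehat S})(x_j,B_{j+1}).$$
The vector to which the $j$th Jacobian is applied has norm at most $(2\eta L/k)\mathbf 1\{n\in B_{j+1}\}$. Integrating over $\vartheta$ and averaging over the batches gives
$$\Delta_t\le\frac{2\eta L}{n}\sum_{i<t}r_i\le\frac{7L}{n}\min\{\eta t,1/\lambda\}.$$
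The bound on $\Gamma_t$ follows from $\Gamma_t\le L\Delta_t$, whose proof also applies in continuous time.

The argument did not use independence between batches. It therefore applies with step size $\eta/q$ and each batch repeated $q$ times. The step-size conditions hold for large $q$, and these Euler schemes converge in probability to $X$. Fatou's lemma gives the continuous-time statement. ∎

## 4 The low-temperature setting

**Theorem 4.1.** *There are universal constants $c,C>0$ with the following properties. Let $d\ge3$, $\beta L^2\ge C\lambda$, $M\ge C\lambda$, $x_0=0$ and $\mathcal Z=\{-1,0,1\}$.*

*(i) Let $P$ be uniform on $\{-1,1\}$. There is a loss satisfying Assumptions 2.1 and 2.2 such that, for all $n\ge C$, $\eta\le c/\lambda$ and $\eta\lambda n\le k\le n$,*
$$\max_{t\le C\log n/(\eta\lambda)}\Gamma_t\ \ge\ \frac{1}{\beta\sqrt n\,(\log n)^C}.$$

*(ii) There is a loss satisfying the same assumptions such that, for all $1\le k\le n$ and $\eta\le c/\lambda$,*
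$$\liminf_{t\to\infty}\frac1t\sum_{s<t}\Delta_s\ \ge\ c\min\Big\{\frac L\lambda,\sqrt{\frac d{\beta\lambda}}\Big\}.$$

**Remark 4.2.** By Proposition 2.1, the rate in (i) is optimal in $n$ up to logarithms, and (ii) is optimal up to a constant when $d\ge\beta L^2/\lambda$. Now take $k=1$ and $\eta=n^{-2}$. For the loss in (i), Theorem 3.1 of [8] gives
$$\sup_t|\mathbb E_\omega\mathbb E_S\operatorname{gen}(x_t)|=O(n^{-1}),\qquad\text{whereas}\qquad 
\sup_t\mathbb E_\omega|\mathbb E_S\operatorname{gen}(x_t)|=n^{-1/2+o(1)}.$$

### 4.1 Methodology

Let $\mathcal P$ consist of the six unit vectors in the directions
$$\big(\cos(\pi j/3),\ \sin(\pi j/3),\ \pm\tfrac15\big),\qquad j=0,1,2.$$
For a small universal constant $\varepsilon$, the loss in normalized units is
$$f_0(y,z)=\varepsilon\sum_{p\in\mathcal P}\cos(p\cdot y)-\varepsilon z\langle e_3,y\rangle,\qquad y\in\mathbb R^3. \tag{4}$$
We use inverse temperature $1$, weight decay $\varepsilon^4$ and step size $h\le\varepsilon^3$. The run on the all-zero data set is
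$$y_{t+1}=y_t+hb(y_t)+\sqrt{2h}\,\xi_{t+1},\qquad y_0=0,\qquad b(y)=-\varepsilon^4y+\varepsilon\sum_p\sin(p\cdot y)\,p.$$
Define its Jacobians and its response to a constant force by
$$J_{s,t}=(I+h\nabla b(y_{t-1}))\cdots(I+h\nabla b(y_s)),\qquad J_{t,t}=I,\qquad D_t=h\varepsilon\sum_{s=1}^tJ_{s,t}e_3.$$

A random data set perturbs the drift by about $\varepsilon\bar ze_3$, where the sample mean $\bar z$ has order $n^{-1/2}$. To first order, the fixed-seed generalization error is $\varepsilon\langle e_3,D_t\rangle/n$. We show that $D_t$ grows to nearly $\sqrt n$ while this approximation is still valid.

Growth comes from homogenization. Tangent vectors behave like those of a potential Brownian flow, so the mechanism is an anisotropic version of the one in [3, 14]. We work directly with the discrete chain, using the perturbed test function method [18].

In the next two lemmas, $\varepsilon$ is sufficiently small, and $c,C>0$ depend only on $\varepsilon$. Let $\mathcal F_s=\sigma(\xi_1,\dots,\xi_s)$. We call the multiples of $H=\lceil1/h\rceil$ *grid times*.

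**Lemma 4.3.** *(a) For all $1\le k\le n$, the same-seed run $\widehat y$ on $(0,\dots,0,1)$ satisfies*
$$\liminf_{t\to\infty} \frac1t\sum_{s<t}\mathbb E\|\widehat y_s-y_s\|\ge c.$$
*(b) If $ht\ge C$, then $\mathbb P(\|D_t\|\ge e^{cht})\ge c$.*

Growth alone does not give the exponent $1/2$, since linearization errors might be amplified faster than $D_t$. The next lemma rules this out. Its last part ensures that the loss detects the displacement.

**Lemma 4.4.** *Let $K\ge2$, and let $v$ be an $\mathcal F_s$-measurable vector. With probability at least $1-C/K$, all of the following hold.*

*(a) $\|J_{s,t}v\|\ge K^{-C}e^{ch(t-s)}\|v\|$ for every $t\ge s$.*

*(b) $\|J_{s,t}v\|\ge K^{-C}\|J_{s,t}\|\,\|v\|$ for every $t\ge s$.*

*(c) Some grid time $t\in[s,s+Ch^{-1}\log K]$ satisfies $|\langle e_3,J_{s,t}v\rangle|\ge c\|J_{s,t}v\|$.*

The lemmas are proved in Appendix C and the theorem in Appendix D.

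## 5 Conclusion

Whether the time-independent $1/n$ rate holds for a fixed seed is governed by $\beta L^2/\lambda$. When this ratio is small, shared noise suffices for a sharp dimension-free bound. When it is large, different seeds can produce biases of order nearly $n^{-1/2}$, which cancel on averaging.

Several points remain open. The constants delimiting the two regimes are far apart, and the logarithmic factor is not optimized. The lower bound on $\Gamma_t$ requires $k\ge\eta\lambda n$ and concerns the supremum over time, so it does not identify the rate at stationarity. We also do not treat dissipative losses with unbounded gradients.

## A Proof of Proposition 2.1

The first bound follows from $\|x_{t+1}-\widehat x_{t+1}\|\le a\|x_t-\widehat x_t\|+2\eta L$.

For the second, let $S^i$ be $S$ with $z_i$ replaced by an independent copy. For each fixed seed, the exchange argument of [4] gives
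$$\mathbb E_S\operatorname{gen}(x_t)=\frac1n\sum_i\mathbb E\big[f(x_t(S^i),z_i)-f(x_t(S),z_i)\big].$$
Take absolute values, use Assumption 2.1 and average over the seed.

For the third, we use coupling by change of measure, as in [1]. Condition on $x_0$ and the batches. Put
$$O_t(\xi)=a^tx_0+\sigma\sum_{s=1}^ta^{t-s}\xi_s,$$
which is Gaussian with covariance at most $2I/(\beta\lambda)$.

Let $N=\lceil1/(\eta\lambda)\rceil$, $j=\max\{t-N,0\}$ and $r=x_j-O_j$. Then $\|r\|\le L/\lambda$, and $r=0$ if $j=0$. Set $\xi'_s=\xi_s$ for $s\le j$, and
$$\xi'_s=\xi_s+\sigma^{-1}\big(a^{s-j}r/N-\eta\nabla F_S(x_{s-1},B_s)\big),\qquad j<s\le t.$$
Then $x_t=O_t(\xi')$. For fixed $S$, the shifts are predictable and their squared norms sum to at most $N(2\eta L/\sigma)^2\le4\beta L^2/\lambda$.

Let $G_S(x)=\operatorname{gen}(x)-\mathbb E_\xi\operatorname{gen}(O_t(\xi))$. The subtracted term has mean zero over $S$, so $\Gamma_t\le\mathbb E|G_S(x_t)|$. Independence of the examples and the Gaussian Poincaré inequality give
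$$\mathbb E_{S,\xi}G_S(O_t(\xi))^2\le\frac1n\sup_z\operatorname{Var}_\xi f(O_t,z)\le\frac{2L^2}{\beta\lambda n}.$$
Apply (3) for each $S$, followed by Jensen's inequality. ∎

## B Proof of Lemma 3.3

### B.1 The transform

Put $\tau_t=\sum_{r\le t}s_r^2$ and
$$\psi_t(w)=\mathbb E[w_N\mid w_t=w]-w,\qquad g_t(y)=b_t(y)+\psi_t(y+b_t(y))-\psi_t(y).$$
Then $\psi_N=0$ and $\psi_{t-1}=\mathsf P_{s_t^2}(\psi_t+g_t)$. Hence
$$\psi_t=\sum_{r>t}\mathsf P_{\tau_r-\tau_t}g_r. \tag{5}$$

With the convention $s_0=s_1$, we claim that
$$\|g_t\|\le2\ell s_t^2,\qquad \|\nabla^q\psi_t\|_{\rm HS}\le4\sqrt{q!}\,\theta s_t^{1-q}\quad(q=1,2,3). \tag{6}$$
Suppose the first bound holds for all $r>t$. By (2), and since $\tau_r-\tau_t\ge s_t^2$,
$$\|\nabla^q\psi_t\|_{\rm HS}\le2\ell\sqrt{q!}\,s_t^{1-q}\sum_{r>t}\frac{s_r^2}{\sqrt{\tau_r-\tau_t}}\le4\ell\sqrt{q!}\,s_t^{1-q}\sqrt{\tau_N}.$$
This is the second bound at $t$. It gives $\|g_t\|\le(1+4\theta)\ell s_t^2$, so (6) follows by backward induction.

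### B.2 A square-function estimate

Define $\alpha_t(w)=s_t^2\|\nabla^2\psi_t(w)\|_{\rm HS}^2$. By (6), each $\alpha_t$ is at most $32\theta^2$. We show that their *sum* has the same order in conditional mean:
$$\mathbb E\Big[\sum_{t>j}\alpha_t(w_t)\,\Big|\,w_j\Big]\le140\,\theta^2. \tag{7}$$
It suffices to treat $j=0$, since the remaining steps of the chain satisfy the same hypotheses.

First consider the driftless walk $Z_t=w_0+\sum_{r\le t}s_r\xi_r$. Put
$$c_{r,q}^2=\frac{\tau_r^q}{q!}\|\nabla^q\mathsf P_{\tau_r}g_r(w_0)\|_{\rm HS}^2,\qquad 
K_q(t,r)=\sqrt{q(q-1)}\,\tau_t^{(q-2)/2}\tau_r^{-q/2}.$$
By (2) and (6), $\sum_qc_{r,q}^2\le4\ell^2s_r^4$. Applying (2) to $\nabla^2\psi_t$ and using (5) gives
$$\mathbb E\alpha_t(Z_t)\le s_t^2\sum_{q\ge2}\Big(\sum_{r>t}K_q(t,r)c_{r,q}\Big)^2.$$

Comparison with integrals yields
$$\sum_{r>t}s_r^2\tau_r^{-(q+1)/2}\le\frac{2\tau_t^{-(q-1)/2}}{q-1},\qquad 
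\sum_{1\le t<r}s_t^2\tau_t^{(q-3)/2}\le\frac{2\tau_r^{(q-1)/2}}{q-1}.$$
In the second sum, use right endpoints when $q=2$. When $q\ge3$, use $s_t\le s_{t+1}$ and left endpoints. Consequently,
$$\sum_{r>t}K_q(t,r)s_r^2\tau_r^{-1/2}\le\sqrt8\,\tau_t^{-1/2},\qquad 
\sum_{1\le t<r}K_q(t,r)s_t^2\tau_t^{-1/2}\le\sqrt8\,\tau_r^{-1/2}.$$
Cauchy–Schwarz with these weights gives
$$\sum_ts_t^2\Big(\sum_{r>t}K_q(t,r)c_{r,q}\Big)^2\le8\sum_r\frac{c_{r,q}^2}{s_r^2}.$$
Summing over $q$, we obtain $\sum_t\mathbb E\alpha_t(Z_t)\le32\theta^2$.

This bound holds from every starting time and point. Together with $\alpha_t\le32\theta^2$, it gives
$$\mathbb E\Big(\sum_t\alpha_t(Z_t)\Big)^2\le2\,\mathbb E\sum_t\alpha_t(Z_t)\sum_{r\ge t}\alpha_r(Z_r)\le(64\theta^2)^2.$$

The chain $(y_t)$ is the walk $(Z_t)$ with $\xi_t$ shifted by $b_{t-1}(y_{t-1})/s_t$ for $t\ge2$. The squared shifts sum to at most $\theta^2$, so (3) gives $\mathbb E\sum_t\alpha_t(y_t)\le64e^{\theta^2/2}\theta^2$. Finally, $\|w_t-y_t\|\le\ell s_t^2$, and (6) with $q=3$ gives
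$$\alpha_t(w_t)\le2\alpha_t(y_t)+192\,\theta^2\ell^2s_t^2.$$
Since $128e^{\theta^2/2}+192\theta^2\le140$, this proves (7).

### B.3 The tangent martingale

Let $V_t=(\partial w_t/\partial w_0)v$ and $Y_t=(I+\nabla\psi_t(w_t))V_t$. Differentiating the definition of $\psi_t$ shows that $Y_t=\mathbb E[V_N\mid\mathcal F_t]$. By (6), $\|V_t\|\le2\|Y_t\|$. Moreover,
$$Y_t=V_{t-1}+\nabla\psi_t(w_t)V_{t-1}+(I+\nabla\psi_t(w_t))\nabla b_t(y_t)V_{t-1}.$$

Put $\widehat\alpha_t=\mathbb E[\alpha_t(w_t)\mid\mathcal F_{t-1}]$. By the Gaussian Poincaré inequality in $\xi_t$, the second term has total conditional variance at most $(1+m)^2\widehat\alpha_t\|V_{t-1}\|^2$. The third term has norm at most $\frac32m\|V_{t-1}\|$. Hence
$$\mathbb E[\|Y_t\|^2\mid\mathcal F_{t-1}]\le(1+32\widehat\alpha_t+18m^2)\|Y_{t-1}\|^2.$$
Thus $\|Y_t\|^2\exp(-32\sum_{r\le t}\widehat\alpha_r-18tm^2)$ is a supermartingale.

Let $A=\sum_t\widehat\alpha_t$. We apply Khasminskii's argument: expanding $A^q$ over ordered indices and using (7) repeatedly gives $\mathbb EA^q\le q!(140\theta^2)^q$. Therefore $\mathbb Ee^{32A}\le(1-4480\theta^2)^{-1}$. By Cauchy–Schwarz,
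$$\mathbb E\|V_N\|\le\frac{(1+4\theta)e^{9Nm^2}}{\sqrt{1-4480\theta^2}}\|v\|\le\frac32\|v\|.\qquad∎$$

## C Growth and alignment of tangent vectors

In this appendix, constants written $c,C$ do not depend on $\varepsilon$ or $h$. Those written $c_\varepsilon,C_\varepsilon$ may depend on $\varepsilon$. We take $\varepsilon$ small enough for finitely many comparisons between constants of the first kind.

### C.1 A drift inequality

Let $(A_p)_{p\in\mathcal P}$ be orthogonal projections on $\mathbb R^3$, and define
$$\mathcal Au(v)=\frac12\sum_p\nabla^2u(v)[A_pv,A_pv].$$
Fix a smooth function $\omega_0$ with $\omega_0=0$ on $[0,7]$, $0\le\omega_0'\le1$, and $\omega_0'=1$ on $[8,\infty)$. Set $W(y)=\varepsilon^{-3}\omega_0(\varepsilon^3\|y\|)$.

**Lemma C.1.** *Let $u$ be smooth on $\mathbb R^3$ or on $\mathbb R^3\setminus\{0\}$, with $\|v\|^j\|\nabla^ju(v)\|$ bounded for $1\le j\le4$. There is a function*
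$$U(y,v)=u(v)+V(y,v)-C_0W(y),$$
*which is $C$-Lipschitz in $y$ and has $|V|\le C\varepsilon$, with the following property. If $r\le13\varepsilon$ and*
$$\Big\|v'-v-h\varepsilon\sum_p\cos(p\cdot y)A_pv\Big\|\le hr\|v\|, \tag{8}$$
*then*
$$\mathbb EU\big(y+hb(y)+\sqrt{2h}\,\xi,\ v'\big)-U(y,v)\ge h\big(\varepsilon^2\mathcal Au(v)-C\varepsilon^3-Cr\big). \tag{9}$$
*The constants depend only on the derivative bounds for $u$.*

**Proof.** Write $\mathcal D_p=(A_pv)\cdot\nabla_v$ and $\nu=\varepsilon^3y$. Let
$$\mathcal G=\Delta_y+b(y)\cdot\nabla_y+\varepsilon\sum_p\cos(p\cdot y)\mathcal D_p,\qquad u_1=\sum_p\cos(p\cdot y)\mathcal D_pu.$$
Since each $p$ is a unit vector, the terms of order $\varepsilon$ cancel, and $\mathcal G(u+\varepsilon u_1)=\varepsilon^2R$, where
$$\begin{aligned}R={}&\sum_{p,p'}\big[\cos(p\cdot y)\cos(p'\cdot y)\mathcal D_{p'}\mathcal D_pu-(p\cdot p')\sin(p\cdot y)\sin(p'\cdot y)\mathcal D_pu\big]\\&+\sum_p(\nu\cdot p)\sin(p\cdot y)\mathcal D_pu.\end{aligned}$$

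Regard $R$ as a trigonometric polynomial in $y$, with $\nu$ held fixed. No two elements of $\mathcal P$ are parallel, and $A_p^2=A_p$. The constant term of $R$ is therefore $\frac12\sum_p(\mathcal D_p^2-\mathcal D_p)u=\mathcal Au$.

Define $u_2$ by dividing each nonconstant mode of $R$ by the squared length of its frequency. At fixed $\nu$, this gives $\Delta_yu_2=\mathcal Au-R$. Let $\chi$ be a smooth cutoff equal to $1$ for $\|\nu\|\le9$ and to $0$ for $\|\nu\|\ge10$. Set
$$V=\chi(\nu)(\varepsilon u_1+\varepsilon^2u_2).$$
On the support of $\chi$ we have $\|b\|\le C\varepsilon$, and differentiation through $\nu$ contributes a factor $\varepsilon^3$. Thus
$$\mathcal G(u+V)\ge\varepsilon^2\mathcal Au-C\varepsilon^3-C\varepsilon\mathbf 1\{\|\nu\|>9\}. \tag{10}$$

The expected one-step change of $u+V$ is $h\mathcal G(u+V)+O(hr+h^2)$, uniformly in $(y,v)$. To see this, first expand in the Gaussian increment, using bounded fourth $y$-derivatives. Then expand in the deterministic increments, using $\|v'-v\|\le Ch\|v\|$ and the bounds on $u$. The drift $b$ is bounded when $\|\nu\|\le20$. When $\|\nu\|>20$, $V$ vanishes near the segment from $y$ to $y+hb(y)$.

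Finally, $\|\nabla^2W\|\le C\varepsilon^3$ and $\|y+hb(y)\|\le\|y\|-h\varepsilon(\|\nu\|-6)$. The deterministic step never increases $W$, and it decreases $W$ by at least $3h\varepsilon$ when $\|\nu\|>9$. The Gaussian step adds at most $Ch\varepsilon^3$ in expectation. For large $C_0$, the term $-C_0W$ therefore compensates for the indicator in (10). Since $h\le\varepsilon^3$, (9) follows. ∎

### C.2 Three test functions

**Length.** Take $A_p=pp^\top$. Let $Q=\operatorname{diag}(0.06,0.06,1)$, with inner product $\langle v,w\rangle_Q=v^\top Qw$. For $u=\log\|v\|_Q$,
$$\mathcal Au=\frac1{2\|v\|_Q^4}\sum_p(p\cdot v)^2\big(\|p\|_Q^2\|v\|_Q^2-2\langle p,v\rangle_Q^2\big). \tag{11}$$
To determine the sign, we may use the unnormalized vectors defining $\mathcal P$, as they have equal length. Put $A=v_1^2+v_2^2$ and $B=v_3^2/25$. Then $\|p\|_Q^2=0.1$, and the averages over the six vectors are
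$$\operatorname{avg}(p\cdot v)^2=\tfrac12A+B,\qquad 
\operatorname{avg}\,2(p\cdot v)^2\langle p,v\rangle_Q^2=0.0027A^2+1.2436AB+2B^2.$$
Since $\|v\|_Q^2=0.06A+25B$, the average summand in (11) is exactly
$$0.0003A^2+0.0124AB+0.5B^2.$$
Hence $\mathcal Au\ge c$.

**Area.** Take $A_p=I-pp^\top$ and $u=-\log\|v\|$. With $x_p=1-(p\cdot v)^2/\|v\|^2$,
$$\mathcal Au=\frac12\sum_px_p(2x_p-1).$$
The average of the $x_p$ is at least $27/52>1/2$. Convexity gives $\mathcal Au\ge c$.

**Direction.** Take $A_p=pp^\top$ and $u=v_3^2/\|v\|^2$. When $v_3=0$, we have $\mathcal Au=\sum_p(p\cdot v)^2p_3^2/\|v\|^2>0$. By compactness, there is a universal $c_*>0$ such that $\mathcal Au\ge c$ whenever $|v_3|\le2c_*\|v\|$.

### C.3 Proof of Lemma 4.3

Both parts concern a process of the form
$$\zeta_0=0,\qquad \zeta_{t+1}=\zeta_t'+\kappa I_{t+1}e_3,\qquad\kappa>0.$$
Here $\zeta_t'$ is determined by $(y_t,\zeta_t)$, and $(y_t,\zeta_t,\zeta'_t)$ satisfies (8) with $A_p=pp^\top$ and some $r_t$. The variable $I_{t+1}$ is Bernoulli with parameter $\pi>0$, independent of the past and of $\xi_{t+1}$.

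For a small universal $\rho>0$ and a scale $\delta>0$, put
$$N(v)^2=\|v\|_Q^2+2\rho\delta v_3+\delta^2,\qquad u=\log N.$$
We have $N\ge\delta/2$, $\|v\|\le CN$ and $\|\nabla^ju\|\le CN^{-j}$. Thus Lemma C.1 applies uniformly in $\delta$.

When $\rho=0$, the length calculation and the fact that $\mathcal P$ spans $\mathbb R^3$ give $\mathcal Au\ge c\|v\|^2/N^2$. A positive $\rho$ changes $\mathcal Au$ by at most $C\rho\|v\|^2/N^2$. Fix $\rho$ small enough to preserve the lower bound. Then $\mathcal Au\ge0$ everywhere, and $\mathcal Au\ge c_1$ when $\|v\|\ge\rho\delta/4$.

We next estimate the effect of adding $\kappa e_3$. Write $\Lambda_\kappa=\log(1+\kappa/\delta)$.

- Since $N$ is $1$-Lipschitz along $e_3$, we always have $u(v+\kappa e_3)-u(v)\ge-2\Lambda_\kappa$.
- If $\|v\|\le\rho\delta/2$, then for $s\ge0$,
$$\frac d{ds}u(v+se_3)=\frac{v_3+\rho\delta+s}{N(v+se_3)^2}\ge\frac c{\delta+s}.$$
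The increment of $u$ is then at least $c\Lambda_\kappa$.
- The construction of $V$ gives $\|\nabla_vV\|\le C\varepsilon/\delta$. So $V$ changes by at most $C\varepsilon\min\{1,\kappa/\delta\}\le C\varepsilon\Lambda_\kappa$.

Choose $\delta$ so that $\pi\Lambda_\kappa=c_1\varepsilon^2h/6$. If $\|\zeta_t\|\ge\rho\delta/4$, the gain in (9) exceeds the possible loss from the added term. Otherwise $\|\zeta'_t\|\le\rho\delta/2$, and the added term itself gives a gain. In both cases, for small $\varepsilon$, the conditional increment of $U(y_t,\zeta_t)$ is at least $h(c\varepsilon^2-Cr_t)$. Since $W\ge0$ and $W(0)=0$,
$$\mathbb Eu(\zeta_t)-u(0)\ge c\varepsilon^2ht-Ch\sum_{s<t}\mathbb Er_s-C\varepsilon. \tag{12}$$

For (a), take $\zeta_t=\widehat y_t-y_t$, $\kappa=h\varepsilon/k$ and $\pi=k/n$. Taylor's formula allows $r_t=\varepsilon^4+3\varepsilon\min\{\|\zeta_t\|,4\}$. Also $\|\zeta_t\|\le13\varepsilon^{-3}$, so the left side of (12) is bounded in $t$. Dividing by $ht$ gives
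$$\liminf_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\|\zeta_s\|\ge c\varepsilon.$$

For (b), take $\zeta_t=D_t$, $\kappa=h\varepsilon$, $\pi=1$ and $r_t=\varepsilon^4$. Now $\delta$ lies between two positive constants depending only on $\varepsilon$. By (12),
$$\mathbb E\log(1+\|D_t\|)\ge c_\varepsilon ht-C_\varepsilon.$$
Since $\|\nabla b\|\le7\varepsilon$, we also have $\log(1+\|D_t\|)\le C(1+ht)$ deterministically. For $ht\ge C_\varepsilon$, this variable therefore exceeds half its mean with probability at least $c_\varepsilon$, which proves (b). ∎

### C.4 Proof of Lemma 4.4

Let $u$ be one of the three functions in Section C.2. Suppose $(v_t)_{t\ge s}$ is nonzero, $v_s$ is $\mathcal F_s$-measurable, $v_{t+1}$ is $\mathcal F_t$-measurable, and (8) holds at every step with $r\le3\varepsilon^3$. We claim that, with probability at least $1-2/K$,
$$u(v_t)-u(v_s)\ge h\sum_{j=s}^{t-1}\big(\varepsilon^2\mathcal Au(v_j)-C\varepsilon^3\big)-C_\varepsilon\log K\qquad\text{for all }t\ge s. \tag{13}$$

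Put $U_t=U(y_t,v_t)$. As $U$ is Lipschitz in $y$, its centered increments are conditionally sub-Gaussian with variance proxy $Ch$. By (9), for a sufficiently large $C$,
$$\exp\Big(-\varepsilon^3\Big[U_t-U_s-h\sum_{j=s}^{t-1}\big(\varepsilon^2\mathcal Au(v_j)-C\varepsilon^3\big)\Big]\Big)$$
is a supermartingale starting at $1$. It stays below $K$ with probability at least $1-1/K$.

Moreover, $y_s$ is within $6\varepsilon^{-3}$ of a centered Gaussian vector with covariance at most $2\varepsilon^{-4}I$. Hence $W(y_s)\le C_\varepsilon\log K$ with probability at least $1-1/K$. Together with $W(y_t)\ge0$ and $|V|\le C\varepsilon$, this proves (13).

The lemma is trivial where $v=0$, so assume $\|v\|=1$ and put $v_t=J_{s,t}v$. Applying (13) with the length function proves (a).

For (b), let $w_t=J_{s,t}e_i$, with $i\in\{1,2,3\}$. Part (a) also applies to $w_t$. The cross product $v_t\times w_t$ evolves by the cofactor matrix
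$$\operatorname{cof}(I+h\nabla b)=I+h\big((\operatorname{tr}\nabla b)I-\nabla b\big)+h^2\operatorname{cof}(\nabla b).$$
It therefore satisfies (8) with $A_p=I-pp^\top$ and $r\le3\varepsilon^3$. Either it vanishes identically, or (13) with the area function gives $\|v_t\times w_t\|\le K^{C_\varepsilon}$. The angle $\phi_t$ between the lines spanned by $v_t$ and $w_t$ thus satisfies
$$\sin\phi_t\le\min\{1,K^{C_\varepsilon}e^{-c_\varepsilon h(t-s)}\}.$$

For a unit vector $x$, the quantity $\|(I+h\nabla b)x\|^2-1$ is a quadratic form in $x$ of norm at most $Ch$. The one-step increments of $\log\|v_t\|$ and $\log\|w_t\|$ consequently differ by at most $Ch\sin\phi_t$. Summing gives
$$\log\|w_t\|-\log\|v_t\|\le Ch\sum_{j\ge s}\sin\phi_j\le C_\varepsilon\log K.$$
Doing this for all three values of $i$ proves (b).

For (c), apply (13) with the direction function, which takes values in $[0,1]$. It shows that $v_t$ leaves the cone $|v_3|\le2c_*\|v\|$ within $C_\varepsilon h^{-1}\log K$ steps. The Jacobian from that time to the next grid time is within $e^{14\varepsilon}-1$ of the identity. For small $\varepsilon$, we therefore have $|\langle e_3,v_t\rangle|\ge c_*\|v_t\|$ at that grid time.

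We have used (13) at most eight times, so a union bound completes the proof. ∎

## D Proof of Theorem 4.1

Fix $\varepsilon$ so that Lemmas 4.3 and 4.4 hold. From now on, all constants are universal.

### D.1 Rescaling and part (ii)

Put $\varrho=\varepsilon^2/\sqrt{\beta\lambda}$. Divide the first $3m$ coordinates of $x$ into blocks $x^{(j)}\in\mathbb R^3$, and set
$$f(x,z)=\frac1\beta\sum_{j=1}^mf_0(x^{(j)}/\varrho,z).$$
This loss has Lipschitz constant at most $7\varepsilon^{-1}\sqrt{m\lambda/\beta}$ and smoothness constant at most $6\varepsilon^{-3}\lambda$. Each $x_t^{(j)}/\varrho$ follows the normalized algorithm with $h=\eta\lambda\varepsilon^{-4}$. The condition $h\le\varepsilon^3$ becomes $\eta\lambda\le\varepsilon^7$.

For (ii), take $m=\lfloor\min\{d/3,\ \varepsilon^2\beta L^2/(49\lambda)\}\rfloor$. When the constant $C$ in the theorem is large, $m\ge1$ and both assumptions hold. Jensen's inequality across the blocks gives
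$$\Delta_t\ge\varrho\sqrt m\,\mathbb E\|\widehat y_t-y_t\|.$$
Lemma 4.3(a) now proves (ii).

For (i), take $m=1$. Rescaling divides the generalization error by $\beta$, so it remains to treat the loss (4). The condition on the batch size becomes $h/k\le\varepsilon^{-4}/n$.

### D.2 A set of Gaussian noise sequences

Let $T=\lceil C_1\log n\rceil$, where $C_1$ is large, and assume that $n$ is large. We only consider times $t\le2TH$, so that $ht\le4T$. Write $A\lesssim B$ when $A\le T^CB$ for a universal $C$.

We apply Lemma 4.4 with $K=T^2$. Let $\Lambda=4K^C\ge T^2$, where $C\ge1$ is the exponent in that lemma. By Lemma 4.3(b), there is a deterministic grid time $s_0$ with $hs_0\le C\log T$ such that $\|D_{s_0}\|\ge\Lambda^4$ with probability at least $c$.

For $t\ge s_0$, put $v_t=J_{s_0,t}D_{s_0}$. Apply Lemma 4.4 to $v_s$ at every grid time $s\ge s_0$. The total failure probability is $O(1/T)$. There is thus an event $\mathcal E$, determined by $(\xi_t)$ and of probability at least $c/2$, on which $\|D_{s_0}\|\ge\Lambda^4$ and all these applications succeed. Fix a noise sequence in $\mathcal E$.

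Jacobians over at most $H$ steps, and their inverses, have norm at most $2$. Hence, for all $s_0\le s\le t$,
$$\|J_{s,t}\|\,\|v_s\|\le\Lambda\|v_t\|,\qquad \|v_t\|\ge\Lambda^{-1}e^{ch(t-s)}\|v_s\|. \tag{14}$$
In particular, $\|v_s\|\ge\Lambda^3$ and $\|J_{s,t}\|\le\Lambda^{-2}\|v_t\|$. This gives
$$\|D_t-v_t\|\le h\sum_{s_0<s\le t}\|J_{s,t}\|\le\|v_t\|/T. \tag{15}$$

Set $\rho_t=\|v_{\max\{t,s_0\}}\|$. Since $hs_0\le C\log T$, every Jacobian within $[0,s_0]$ has norm $\lesssim1$. Thus, for all $0\le s\le t$,
$$\rho_0\lesssim1,\qquad 1\le\rho_s\lesssim\rho_t,\qquad \|J_{s,t}\|\rho_s\lesssim\rho_t. \tag{16}$$

### D.3 Linearization in the data

Let $S$ consist of independent uniform signs, with mean $\bar z$. Let $\bar z_s$ be the mean over $B_s$, and put $m_t=h\sum_{s=1}^t\bar z_s$. Write the run on $S$ as $y_t+\zeta_t$. Taylor's formula gives
$$\zeta_t=\ell_t+h\sum_{s=1}^tJ_{s,t}r_{s-1},\qquad 
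\ell_t=h\varepsilon\sum_{s=1}^t\bar z_sJ_{s,t}e_3,\qquad \|r_s\|\le\|\zeta_s\|^2. \tag{17}$$
Since $J_{s,t}-J_{s+1,t}=hJ_{s+1,t}\nabla b(y_s)$, summation by parts and (16) give
$$\|\ell_t\|\lesssim\rho_t\max_{s\le t}|m_s|. \tag{18}$$

Consider the event
$$\mathcal H=\Big\{\max_{s\le2TH}|m_s|\le5T^2/\sqrt n\Big\},$$
which depends only on the data and the batches. Hoeffding's inequality gives $|\bar z|\le T/\sqrt n$ except with probability $2e^{-T^2/2}$.

Given $S$, the variables $h(\bar z_s-\bar z)$ are independent and centered. By Hoeffding's bound for sampling without replacement [13], each is sub-Gaussian with variance proxy $h^2/k$. These proxies sum to at most $4Th/k\le CT/n$. The maximal inequality gives $\max_s|m_s-hs\bar z|\le T^2/\sqrt n$ except with probability $2e^{-cT^3}$. Therefore $\mathbb P(\mathcal H^c)\le n^{-2}$.

On $\mathcal H$, (18) gives $\|\ell_t\|\le\Lambda_1\rho_t/\sqrt n$, where $\Lambda_1\ge1$ is a fixed power of $T$. If $\|\zeta_s\|\le2\Lambda_1\rho_s/\sqrt n$ for all $s<t$, then (16) and (17) imply
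$$\|\zeta_t-\ell_t\|\le\frac{4\Lambda_1^2h}{n}\sum_{s=1}^t\|J_{s,t}\|\rho_{s-1}^2\le\frac{\Lambda_2\rho_t^2}{n}, \tag{19}$$
where $\Lambda_2$ is another fixed power of $T$. By induction, (19) holds on $\mathcal H$ as long as $\max_{s\le t}\rho_s\le\sqrt n/\Lambda_2$.

### D.4 Choice of the time

Let $R=\sqrt n/T^{C_2}$, and let $\tau$ be the first grid time at which $\rho_\tau\ge R$. By (14) and (16), we have $s_0<\tau\le TH$ when $C_1$ and $n$ are large.

Lemma 4.4(c), already applied at every grid time from $s_0$ on, provides a grid time $t_*\in[\tau,\tau+Ch^{-1}\log T]$ with
$$|\langle e_3,v_{t_*}\rangle|\ge c\rho_{t_*}. \tag{20}$$
We have $t_*\le2TH$, $\rho_{t_*}\ge R/\Lambda$ and $\max_{s\le t_*}\rho_s\lesssim R$. The exponent implicit in the last bound does not depend on $C_2$. We can therefore choose $C_2$ so that
$$\max_{s\le t_*}\rho_s\le\frac{\sqrt n}{T\Lambda_2}.$$

For the loss (4), the generalization error at time $t$ is $\varepsilon\bar z\langle e_3,y_t+\zeta_t\rangle$. Both $y_t$ and $t_*$ are determined by the fixed noise sequence. Since $\mathbb E\bar z=0$ and $\mathbb E[\bar z\bar z_s]=1/n$,
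$$\varepsilon^{-1}\mathbb E_{S,B}\operatorname{gen}(y_{t_*}+\zeta_{t_*})=\frac{\langle e_3,D_{t_*}\rangle}{n}+\mathbb E_{S,B}\big[\bar z\langle e_3,\zeta_{t_*}-\ell_{t_*}\rangle\big].$$

By (15) and (20), the first term has absolute value at least $(c-1/T)\rho_{t_*}/n$. By (19) and $\mathbb E|\bar z|\le n^{-1/2}$, the contribution of $\mathcal H$ to the second term is at most $\rho_{t_*}/(Tn)$ in absolute value. On $\mathcal H^c$ we still have $\|\zeta_t\|\le13\varepsilon^{-3}$ and $\|\ell_t\|\lesssim\rho_t$, so its contribution is $\lesssim\rho_{t_*}/n^2$. Consequently, for every noise sequence in $\mathcal E$,
$$\big|\mathbb E_{S,B}\operatorname{gen}(y_{t_*}+\zeta_{t_*})\big|\ge\frac{c\rho_{t_*}}{n}\ge\frac1{T^C\sqrt n}.$$

By Jensen's inequality over the batches, $\Gamma_t\ge\mathbb E_\xi|\mathbb E_{S,B}\operatorname{gen}(y_t+\zeta_t)|$. Since $t_*$ is one of $2T+1$ grid times,
$$\sum_{j=0}^{2T}\Gamma_{jH}\ge\frac{\mathbb P(\mathcal E)}{T^C\sqrt n}.$$
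Some deterministic grid time $t$ therefore has $\Gamma_t\ge n^{-1/2}(\log n)^{-C}$ in normalized units. It satisfies $\eta\lambda t=\varepsilon^4ht\le C\log n$. Undoing the rescaling proves (i). ∎
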